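# Exact Limits of Robust Estimation in Logistic Regression with Arbitrary Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study logistic regression with a fixed number of parameters and an arbitrary sequence of known regressors, when each of the independent responses is replaced with probability ε by an arbitrary one. No boundedness, limiting design or growth rate is assumed. We prove that two compact convex sets of parameters can be told apart with uniformly vanishing error if and only if each point of one can be told from each point of the other. This holds for all continuous monotone links and all monotone likelihood ratio families that have positive densities and are continuous in total variation. It fails without convexity. For open or closed convex parameter sets, it yields a necessary and sufficient condition for consistent estimation, the exact minimax bias of every continuous real functional, and all upper semicontinuous bias bounds attainable when ε is unknown. The median estimator and its enhancements can be inconsistent where consistency is possible. These results assert existence and give no rates. For responses that mostly follow the sign of the linear predictor, we also prove a finite-sample bound with no logarithm of the sample size.

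**Key words:** Logistic regression, Median estimator, Leverage points, Contamination, Consistency, Minimax bias, Kakutani's theorem.

**AMS Subject Classification:** 62F12, 62F35, 62J12.

## 1 Introduction and basic concepts

Let $x_1,x_2,\dots\in\mathbb R^d$ be known regressors. Put $\pi(t)=e^t/(1+e^t)$ and $\pi_i(\beta)=\pi(x_i^T\beta)$. We observe independent responses

$$Y_i\sim(1-\varepsilon)Be(\pi_i(\beta))+\varepsilon Be(q_i),\tag{1.1}$$

where the $q_i\in[0,1]$ are unknown and arbitrary. An important special case is the flipping model

$$Y_i\sim Be\big(\delta+(1-2\delta)\pi_i(\beta)\big),\qquad 0\le\delta<1/2.\tag{1.2}$$

To resist such contamination, Hobza, Pardo and Vajda (2008) added independent uniform variables $U_{ij}$ on $(0,1)$ to the responses and minimized

$$\sum_{i=1}^n\sum_{j=1}^k\big|Y_i+U_{ij}-m(\pi_i(\beta))\big|,\qquad m(p)=1+\frac{p-1/2}{p\vee(1-p)}.\tag{1.3}$$

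This is the *median estimator* for $k=1$ and the *enhanced median estimator* for $k>1$. Their asymptotic theory concerns clean data and bounded regressors with a limiting distribution. Their main concerns, heavy contamination and leverage points, were examined by simulation, in special cases of (1.1). This leaves a basic question: for a given sequence of regressors, however irregular, how much resistance can any estimator have?

Even for $\varepsilon=0$, the published answers that we know restrict the design. In linear regression, least squares is consistent exactly when the smallest eigenvalue of $\sum_{i\le n}x_ix_i^T$ diverges (Drygas (1976), Lai, Robbins and Wei (1978)). The logistic analogues of Gourieroux and Monfort (1981), Fahrmeir and Kaufmann (1985) and Chen, Hu and Ying (1999) need bounded regressors or additional conditions on the information matrix. In nonlinear regression, Wu (1981) proved that consistency requires the squared distance between any two regression sequences to diverge. He obtained sufficiency for finite parameter sets, and otherwise under further assumptions.

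For arbitrary designs, the estimator of Baraud and Chen (2024) has total squared Hellinger error of order $d\ln(n/d)+\varepsilon n$. This says nothing when information accumulates more slowly than $\ln n$, and it does not identify the bias at a fixed $\varepsilon$. Chardon, Pathak and Zhivotovskiy (2026) showed that a logarithm is unavoidable for the likelihood ratio statistic.

The minimax bias theory of Huber (1964), Donoho and Liu (1988) and He and Simpson (1993) compares pairs of parameters with overlapping neighbourhoods. It relies on identically distributed data, whose law is revealed in the limit. With arbitrary regressors there is no such law, and pairwise orthogonality of measures does not in general allow estimation (Mauldin, Preiss and von Weizsäcker (1983)). The tests of Kraft (1955) and Le Cam (1973) require separation of convex hulls of *laws*, which is a different condition from separation of convex sets of *parameters*.

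We show that pairs of parameters nevertheless decide the question, in the following general model.

**(c1)** $\{P_\theta:\theta\in J\}$, with $J$ an interval, is a family of laws on $\mathcal Y\subseteq\mathbb R$ having positive densities $p_\theta$ with respect to a common measure. The ratio $p_{\theta'}/p_\theta$ is nondecreasing for $\theta<\theta'$, and $\theta\mapsto P_\theta$ is continuous in total variation.

**(c2)** The links $f_i:\mathbb R\to J$ are known, continuous and nondecreasing.

These conditions are assumed throughout. They cover Bernoulli, Poisson and normal responses with known variance. For $0\le\varepsilon<1$, put

$$\mathcal P_i(\beta,\varepsilon)=\big\{(1-\varepsilon)P_{f_i(x_i^T\beta)}+\varepsilon R:\ R\text{ a law on }\mathcal Y\big\}.$$

Let $\mathcal P(\beta,\varepsilon)$ be the set of infinite products with $i$-th factor in $\mathcal P_i(\beta,\varepsilon)$. These sets increase with $\varepsilon$. Model (1.2) with known $\delta$ is the case $\varepsilon=0$, $f_i=\delta+(1-2\delta)\pi$. We write $h^2(P,Q)=1-\int\sqrt{dP\,dQ}$.

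**Definition 1.1** The *separation* of $(\beta,\varepsilon)$ and $(\beta',\varepsilon')$ is

$$D(\beta,\varepsilon;\beta',\varepsilon')=\sum_{i=1}^\infty\inf\big\{h^2(P,P'):P\in\mathcal P_i(\beta,\varepsilon),\ P'\in\mathcal P_i(\beta',\varepsilon')\big\}.$$

**Definition 1.2** Sets $A,A'\subseteq\mathbb R^d$ are *discernible* at levels $\varepsilon,\varepsilon'$ if the following holds. For every $\alpha>0$ and $N$ there is a test, based on finitely many $Y_i$ with $i>N$, which errs with probability at most $\alpha$ under every law in $\mathcal P(\beta,\varepsilon)$, $\beta\in A$, and every law in $\mathcal P(\beta',\varepsilon')$, $\beta'\in A'$.

**Remark 1.1** In (1.1), $\mathcal P_i(\beta,\varepsilon)$ is the interval of success probabilities from $(1-\varepsilon)\pi_i(\beta)$ to $(1-\varepsilon)\pi_i(\beta)+\varepsilon$. If two such intervals are disjoint, their nearest endpoints lie in $[\varepsilon,1-\varepsilon]$, where $h^2$ is comparable to the squared difference. Hence for $\varepsilon>0$,

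$$D(\beta,\varepsilon;\beta',\varepsilon)=\infty\iff\sum_i\Big(|\pi_i(\beta)-\pi_i(\beta')|-\frac{\varepsilon}{1-\varepsilon}\Big)_+^2=\infty.\tag{1.4}$$

Section 2 proves that compact convex sets are discernible exactly when all pairs of their points have infinite separation, and deduces which bias bounds are attainable. Section 3 applies this to consistency. It shows that Wu's necessary condition is sufficient for normal regression with continuous monotone links. Section 4 gives the minimax bias and shows that leverage points are what makes consistency possible under persistent contamination. Section 5 gives a finite-sample result in a special case. Only the responses are contaminated in this paper.

## 2 Asymptotic theory

In the two lemmas and in Theorem 2.1, the levels $\varepsilon,\varepsilon'$ are fixed. The first lemma is the least favourable pair of Huber (1965), combined with monotonicity.

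**Lemma 2.1** Fix $i$ and $a,a'\in\mathbb R^d$, and let $h_i^2$ be the $i$-th term of $D(a,\varepsilon;a',\varepsilon')$. It is attained at a pair of equivalent laws. Moreover, there are a positive function $w_i$ and a sign $s_i=\pm1$ such that

$$\begin{aligned}E_Pw_i&\le1-h_i^2&&\text{for }P\in\mathcal P_i(\beta,\varepsilon),\quad s_ix_i^T(\beta-a)\le0,\\ E_P(1/w_i)&\le1-h_i^2&&\text{for }P\in\mathcal P_i(\beta',\varepsilon'),\quad s_ix_i^T(\beta'-a')\ge0.\end{aligned}\tag{2.1}$$

**Proof.** Put $\theta=f_i(x_i^Ta)$ and $\theta'=f_i(x_i^Ta')$. We treat $\theta\le\theta'$, with $s_i=1$. The other case is symmetric. Let $u=(1-\varepsilon)p_\theta$ and $v=(1-\varepsilon')p_{\theta'}$. If $\int u\vee v\le1$, the two neighbourhoods have a common member and $w_i=1$ works.

Otherwise, by continuity, there are constants $0\le c_1<1<c_2\le\infty$ for which $u\vee(v/c_2)$ and $v\vee(c_1u)$ are probability densities. We take $c_2=\infty$ exactly when $\varepsilon=0$, and $c_1=0$ exactly when $\varepsilon'=0$. The corresponding laws $Q\in\mathcal P_i(a,\varepsilon)$ and $Q'\in\mathcal P_i(a',\varepsilon')$ are equivalent, and

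$$w_i:=\sqrt{dQ'/dQ}=\sqrt{c_1\vee\big((v/u)\wedge c_2\big)}$$

is nondecreasing. The contaminating part of $Q$ lies where $w_i$ is maximal, and that of $Q'$ lies where $w_i$ is minimal. By (c1) the family $P_\theta$ is stochastically increasing. Together with (c2), this bounds the two expectations in (2.1) by

$$E_Qw_i=E_{Q'}(1/w_i)=1-h^2(Q,Q').$$

Finally, the Cauchy–Schwarz inequality gives $1-h^2(P,P')\le\big(E_Pw_i\,E_{P'}(1/w_i)\big)^{1/2}$ for all $P,P'$. Thus $(Q,Q')$ attains the infimum. ■

A *rational ball* is an open ball with rational centre and radius. We say that $S\subseteq A$ *spans* $A$ if the two sets have the same affine hull.

**Lemma 2.2** Let $A,A'$ be nonempty convex sets with $D(a,\varepsilon;a',\varepsilon')=\infty$ for all $a\in A$, $a'\in A'$. If $S$ spans $A$ and $S'$ spans $A'$, then there are rational balls $G$ meeting $S$ and $G'$ meeting $S'$ such that $G\cap A$ and $G'\cap A'$ are discernible.

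**Proof.** Choose a finite set $F\subseteq S$ spanning $A$, and let $a\in A$ be its average. Let $V$ be the linear space parallel to the affine hull of $A$. There is $r>0$ such that $a+v\in\operatorname{conv}F$ for all $v\in V$ with $|v|\le r$. For each $z\in F$ choose a rational ball $G_z\ni z$ of diameter less than $r$.

Take any $x\in\mathbb R^d$, with orthogonal projection $x_V$ on $V$. A point $z\in F$ minimizing $x^Tz$ satisfies $x^Tz\le x^Ta-r|x_V|$. For $y\in G_z\cap A$ we have $y-z\in V$ and $|y-z|<r$, so $x^Ty\le x^Ta$. Hence *every closed halfspace containing $a$ contains one of the finitely many sets $G_z\cap A$*. Construct $F'$, $a'$ and $G'_{z'}$ in the same way from $S'$.

Apply Lemma 2.1 to $a,a'$. For every $i$ there is a pair $(z,z')\in F\times F'$ such that (2.1) holds for all $\beta\in G_z\cap A$ and $\beta'\in G'_{z'}\cap A'$. There are finitely many pairs, and $\sum_ih_i^2=\infty$. So one pair serves a set $I$ of indices with $\sum_{i\in I}h_i^2=\infty$.

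For this pair, decide in favour of $A'$ when

$$\prod_{i\in I,\ N<i\le n}w_i(Y_i)>1.$$

By Markov's inequality, both error probabilities are at most $\prod_{i\in I,\,N<i\le n}(1-h_i^2)$, which tends to zero with $n$. ■

**Theorem 2.1** Nonempty compact convex sets $A,A'\subset\mathbb R^d$ are discernible at levels $\varepsilon,\varepsilon'$ if and only if

$$D(a,\varepsilon;a',\varepsilon')=\infty\quad\text{for all }a\in A,\ a'\in A'.\tag{2.2}$$

**Proof.** (I) *Necessity.* By the theorem of Kakutani (1948), two products of pairwise equivalent laws are equivalent if the sum of the squared Hellinger distances of their factors is finite. With Lemma 2.1, this gives:

$$\text{if }D(a,\varepsilon;a',\varepsilon')<\infty,\text{ then }\mathcal P(a,\varepsilon)\text{ and }\mathcal P(a',\varepsilon')\text{ contain a pair of equivalent laws.}\tag{2.3}$$

Equivalent laws cannot be tested with both errors tending to zero.

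(II) *Reduction of dimension.* We prove sufficiency by induction on $\dim A+\dim A'$. Fix $\alpha$ and $N$. Let $(G_j,G_j')$, $j\ge1$, list all pairs of rational balls for which $G_j\cap A$ and $G_j'\cap A'$ are discernible, with repetitions allowed. For $\sigma\in\{0,1\}^{\mathbb N}$ and $q\le\infty$, define the compact sets

$$S^q_\sigma=A\setminus\bigcup_{j\le q,\ \sigma_j=0}G_j,\qquad S'^{\,q}_\sigma=A'\setminus\bigcup_{j\le q,\ \sigma_j=1}G'_j.$$

Thus $\sigma$ deletes one ball from each pair. No listed pair has $G_j$ meeting $S^\infty_\sigma$ and $G'_j$ meeting $S'^{\,\infty}_\sigma$. By Lemma 2.2, either $S^\infty_\sigma$ fails to span $A$, or $S'^{\,\infty}_\sigma$ fails to span $A'$.

It follows that some test $\psi_\sigma$, based on finitely many $Y_i$ with $i>N$, has errors at most $\alpha/4$ on $S^\infty_\sigma$ and $S'^{\,\infty}_\sigma$. If one of these sets is empty, take a constant test. This always happens when $\dim A+\dim A'=0$, which starts the induction. Otherwise apply the induction hypothesis to their convex hulls. These are compact, satisfy (2.2), and have a smaller sum of dimensions.

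(III) *Finitely many tests suffice.* The test $\psi_\sigma$ uses finitely many observations. By (c1) and (c2), its error probabilities are continuous in the parameter, uniformly in the contaminating laws. So they are at most $\alpha/2$ on some open sets $O_\sigma\supseteq S^\infty_\sigma$ and $O'_\sigma\supseteq S'^{\,\infty}_\sigma$.

The compact sets $S^q_\sigma$ and $S'^{\,q}_\sigma$ decrease in $q$. Hence they lie in $O_\sigma$ and $O'_\sigma$ for some finite $q=q(\sigma)$. These inclusions depend only on the first $q(\sigma)$ terms of $\sigma$. Since $\{0,1\}^{\mathbb N}$ is compact, finitely many such initial segments cover it.

We therefore obtain one finite $q$ and, for every word $\tau\in\{0,1\}^q$, a test $\psi_\tau$ with errors at most $\alpha/2$ on $S^q_\tau$ and $S'^{\,q}_\tau$. Choose $N'$ so that all these tests use only indices in $(N,N']$.

(IV) *The test.* For each $j\le q$, test $G_j\cap A$ against $G'_j\cap A'$ with errors at most $\alpha/(2q)$, using only indices larger than $N'$. Put $\tau_j=0$ if the first set is rejected, and $\tau_j=1$ otherwise. Then report the decision of $\psi_\tau$.

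Let the true parameter be $\beta\in A$. It falls outside $S^q_\tau$ only if the $j$-th test errs for some $j$ with $\beta\in G_j$. This has probability at most $\alpha/2$. The word $\tau$ is independent of the observations with indices in $(N,N']$. So, conditionally on any $\tau$ with $\beta\in S^q_\tau$, the test $\psi_\tau$ errs with probability at most $\alpha/2$. The total error is at most $\alpha$. The argument for $A'$ is the same. ■

The observations are used in reverse order: the later ones reduce the dimension, and the earlier ones solve the reduced problem. This is why no rate of divergence is needed. Compactness alone would not suffice, as the next example shows.

**Example 2.1** Consider (1.2) with $\delta>0$ and $d=3$. Let $\beta_0=(1,0,0)^T$ and $b(\vartheta)=(1,\cos\vartheta,\sin\vartheta)^T$. We construct a design in which $\beta_0$ has infinite separation from every point of this circle, but is not discernible from the circle.

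Take $N_j=4^{j^2}$ equally spaced angles $\vartheta_l$, with spacing $s_j$. The $j$-th block of the design consists of the regressors

$$M_j\big(-\cos(s_j/2),\cos\vartheta_l,\sin\vartheta_l\big)^T,\qquad 1\le l\le N_j.$$

Choose $M_j$ so that $\pi\big(-M_j[\cos(s_j/2)-\cos s_j]\big)\le2^{-j}/N_j$. Throughout the block, $\pi_i(\beta_0)\le2^{-j}/N_j$. The same bound holds for $\pi_i(b(\vartheta))$, except at the one or two angles at distance less than $s_j$ from $\vartheta$. At the nearest angle, $\pi_i(b(\vartheta))\ge1/2$. Hence all the separations are infinite.

Now let $\vartheta,\vartheta'$ be independent and uniform. Write $p_i$ and $p_i+\Delta_i(\vartheta)$ for the success probabilities under $\beta_0$ and $b(\vartheta)$, and put $v=\delta(1-\delta)$. For any finite number of blocks, the likelihood ratio of the mixture over the circle has second moment

$$E\prod_i\Big(1+\frac{\Delta_i(\vartheta)\Delta_i(\vartheta')}{p_i(1-p_i)}\Big)\le e^{1/v}\,E(1+1/v)^{2K}.$$

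Here $K$ counts the $j$ for which $\vartheta$ and $\vartheta'$ are at distance less than $2s_j$. Since $\Pr(K\ge j)\le4/N_j$, the right side is finite. The mixture is therefore absolutely continuous with respect to the law at $\beta_0$, and the two are not discernible.

In particular, no estimator in this model has total squared Hellinger error bounded in probability uniformly in $n$ and $\beta$. The partial separations diverge uniformly on the circle by Dini's theorem, so such an estimator would provide consistent tests. Theorem 2.1 thus cannot be obtained by removing the logarithm from a Hellinger risk bound.

We now pass from tests to estimators. From here to the end of Section 4, the parameter set $\Theta\subseteq\mathbb R^d$ is either open, or closed and convex. Let $\mathcal E\subseteq[0,1)$ be an interval of possible contamination levels. It is a single point if the level is known.

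**Theorem 2.2** Let $g:\Theta\to\mathbb R$ be continuous and let $B:\Theta\times\mathcal E\to[0,\infty]$ be upper semicontinuous. The following are equivalent.

(i) Some estimator $T_n=T_n(Y_1,\dots,Y_n)$ satisfies $(|T_n-g(\beta)|-B(\beta,\varepsilon))_+\to0$ in probability under every law in $\mathcal P(\beta,\varepsilon)$, for all $(\beta,\varepsilon)\in\Theta\times\mathcal E$.

(ii) Some estimator satisfies this with almost sure convergence.

(iii) For all $(\beta,\varepsilon),(\beta',\varepsilon')\in\Theta\times\mathcal E$,

$$D(\beta,\varepsilon;\beta',\varepsilon')<\infty\quad\text{implies}\quad|g(\beta)-g(\beta')|\le B(\beta,\varepsilon)+B(\beta',\varepsilon').\tag{2.4}$$

**Proof.** Clearly (ii) implies (i). Convergence in probability is the same under equivalent laws. So (i), (2.3) and the triangle inequality give (iii).

Assume (iii). Choose a countable family of nonempty compact convex subsets of $\Theta$ in which every point of $\Theta$ has members of arbitrarily small diameter containing it. Closed rational balls, intersected with $\Theta$ in the closed convex case, will do. A *cell* is a pair $C=(K,\bar\varepsilon)$, where $K$ is in this family and $\bar\varepsilon$ is a rational point or the largest point of $\mathcal E$. Enumerate the cells and put

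$$L(C)=\inf_{\beta\in K}\big[g(\beta)-B(\beta,\bar\varepsilon)\big],\qquad U(C)=\sup_{\beta\in K}\big[g(\beta)+B(\beta,\bar\varepsilon)\big].$$

If $U(C)<L(C')$, then (2.4) and Theorem 2.1 show that the two cells are discernible at their respective levels.

At stage $j$, test all such pairs among the first $j$ cells with errors at most $j^{-3}$. Retain the cells that lose no test. Any retained cells $C,C'$ satisfy $L(C')\le U(C)$. So there is a number $T^{(j)}$ belonging to $[L(C),U(C)]$ for every retained $C$. Stage $j$ uses at most $n_j$ observations, and we may take $n_j$ strictly increasing. Put $T_n=T^{(j)}$ for $n_j\le n<n_{j+1}$.

Let the law belong to $\mathcal P(\beta,\varepsilon)$, and fix a cell with $\beta\in K$ and $\bar\varepsilon\ge\varepsilon$. At stage $j$ it loses a test with probability at most $j^{-2}$. By the Borel–Cantelli lemma, almost surely $T_n\in[L(C),U(C)]$ for all large $n$. Now let $K$ shrink to $\beta$ and let $\bar\varepsilon$ decrease to $\varepsilon$. Continuity of $g$ and upper semicontinuity of $B$ give (ii). ■

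## 3 Consistency

Theorem 2.2 with $B=0$ can be applied to each coordinate of a vector functional. In particular, whenever a weakly consistent estimator exists, so does a strongly consistent one.

**Theorem 3.1** (a) In the model with $\varepsilon=0$, a consistent estimator of $\beta\in\Theta$ exists if and only if $D(\beta,0;\beta',0)=\infty$ for all distinct $\beta,\beta'\in\Theta$. For $Y_i\sim N(f_i(x_i^T\beta),1)$, this is Wu's condition

$$\sum_i\big(f_i(x_i^T\beta)-f_i(x_i^T\beta')\big)^2=\infty.$$

(b) In model (1.2) with any known $\delta\in[0,1/2)$, a consistent estimator of $\beta\in\mathbb R^d$ exists if and only if

$$\sum_i\big(\pi_i(\beta)-\pi_i(\beta')\big)^2=\infty\quad\text{for all }\beta\ne\beta'.\tag{3.1}$$

**Proof.** Part (a) follows from Theorem 2.2 and the formula $h^2(N(\theta,1),N(\theta',1))=1-e^{-(\theta-\theta')^2/8}$.

For (b), we have $h^2(Be(p),Be(p'))\ge(p-p')^2/2$, so (3.1) is sufficient. For $\delta>0$ the success probabilities lie in $[\delta,1-\delta]$. There the reverse inequality holds up to a constant, so (3.1) is necessary.

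For $\delta=0$, note that $\big(\sqrt{\pi(2t)},\sqrt{1-\pi(2t)}\big)$ is the radial projection of $(\pi(t),1-\pi(t))$ on the unit circle. This projection is $\sqrt2$-Lipschitz on the segment concerned. Hence

$$h^2\big(Be(\pi(2t)),Be(\pi(2t'))\big)\le2\big(\pi(t)-\pi(t')\big)^2.$$

If the series (3.1) converges for $\beta,\beta'$, then $2\beta$ and $2\beta'$ have finite separation. ■

Thus flipping at a known rate below $1/2$ never destroys the possibility of consistent estimation. The natural estimators do not reach this limit.

**Theorem 3.2** Consider either the estimator (1.3), with any fixed $k\ge1$ and $\delta\in[0,1/2)$, or the maximum likelihood estimator of model (1.2), with a known $\delta\in(0,1/2)$. There is a design in $\mathbb R^3$ satisfying (3.1) for which this estimator is inconsistent at $\beta_0=(1,0,0)^T$.

**Proof.** Both criteria have the form $C_n(\beta)=\sum_{i\le n}\phi(W_i,\pi_i(\beta))$, with independent $W_i$. The function $\phi$ is bounded by some $K$ in absolute value and is Lipschitz in its second argument on $[0,1]$. There is also $\gamma>0$ such that, for any regressor,

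$$\Pr\big\{\phi(W_i,0)-\phi(W_i,1/2)\ge\gamma\big\}\ge\gamma.\tag{3.2}$$

For (1.3), use the event that all $U_{ij}>7/8$. For maximum likelihood, use the event $Y_i=1$.

The $j$-th block of the design starts with the three unit vectors, which ensures (3.1). Let $n_0$ be the number of regressors chosen so far. Choose integers $G$ and $N\ge4$ with

$$\gamma G\ge2Kn_0+4,\qquad(1-\gamma^G)^N\le1/j.$$

Take $N$ equally spaced angles $\vartheta_l$, with spacing $s$. For each $l$, append a group of $G$ copies of $M(-1,\cos\vartheta_l,\sin\vartheta_l)^T$.

If $|\beta-\beta_0|\le1/2$, all the new linear predictors are at most $-M/4$. At $b_l=(1,\cos\vartheta_l,\sin\vartheta_l)^T$, they vanish in group $l$ and are at most $-M(1-\cos s)$ in the other groups. Take $M$ so large that replacing the corresponding small probabilities by $0$ changes the criterion by at most $1$.

With probability at least $1-1/j$, the event in (3.2) occurs throughout some group $l$. At the end of the block we then have

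$$\inf_{|\beta-\beta_0|\le1/2}C_n(\beta)-C_n(b_l)\ge\gamma G-2Kn_0-2\ge2.$$

So not even an approximate minimizer lies within $1/2$ of $\beta_0$. ■

## 4 Robustness

For a continuous $g:\Theta\to\mathbb R$, define

$$\Omega(\varepsilon)=\sup\big\{|g(\beta)-g(\beta')|:\ \beta,\beta'\in\Theta,\ D(\beta,\varepsilon;\beta',\varepsilon)<\infty\big\}.$$

In the logistic model with $\varepsilon>0$, (1.4) describes this quantity directly in terms of the regressors. The *maximum bias* of $T_n$ at level $\varepsilon$ is the least $B\in[0,\infty]$ such that $(|T_n-g(\beta)|-B)_+\to0$ in probability, for all $\beta\in\Theta$ and all laws in $\mathcal P(\beta,\varepsilon)$.

**Theorem 4.1** For every design and every $\varepsilon\in[0,1)$, the smallest possible maximum bias is $\Omega(\varepsilon)/2$, and it is attained. Moreover, one estimator that does not use $\varepsilon$ has maximum bias at most the right limit $\Omega(\varepsilon+)$ at every level.

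**Proof.** For the first assertion, apply Theorem 2.2 with $\mathcal E=\{\varepsilon\}$ and constant $B$.

For the second, take $\mathcal E=[0,1)$ and $B(\beta,\varepsilon)=\Omega(\varepsilon+)$. This function is nondecreasing and right-continuous, hence upper semicontinuous. Finite separation at levels $\varepsilon,\varepsilon'$ implies finite separation at the common level $\varepsilon\vee\varepsilon'$. So (2.4) holds. ■

Leverage points are usually regarded as a danger. When the regressors themselves are correct, they are exactly what permits zero bias.

**Theorem 4.2** In each of the following models, three statements are equivalent: a consistent estimator exists at some level $\varepsilon\in(0,1/2)$; one estimator is strongly consistent at all levels $\varepsilon<1/2$; the stated design condition holds.

(a) Contaminated linear regression with standard normal errors, for estimation of $\beta\in\mathbb R^d$. The condition is that $\sup_i|x_i^Tu|=\infty$ for every $u\ne0$.

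(b) Model (1.1) with $d\ge2$, for estimation of the direction $\beta/|\beta|$, $\beta\ne0$. The condition is that, for all linearly independent $\beta,\beta'$, the numbers $|x_i^T\beta|\wedge|x_i^T\beta'|$ are unbounded over those $i$ for which $x_i^T\beta$ and $x_i^T\beta'$ have opposite signs.

**Proof.** Suppose the design condition holds, and take two parameters with different values of the target. Along a subsequence, the total variation distance between their uncontaminated laws tends to $1$. In (b) this includes opposite directions, because the condition makes $|x_i^T\beta|$ unbounded for every $\beta\ne0$. Along this subsequence, the distance between the neighbourhoods has lower limit at least $1-\varepsilon-\varepsilon'>0$. Hence $D=\infty$, and Theorem 2.2 applies with $B=0$ and $\mathcal E=[0,1/2)$.

Conversely, suppose a consistent estimator exists at a level $\varepsilon\in(0,1/2)$, and put $\rho=\varepsilon/(1-\varepsilon)$. Two neighbourhoods of level $\varepsilon$ intersect when their centres are within $\rho$ in total variation. In (a), if $x_i^Tu$ is bounded, then $\beta$ and $\beta+su$ have separation $0$ for small $s$. This contradicts (2.4).

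In (b), fix independent $\beta,\beta'$, and for $s>0$ and $0<\eta<1/2$ put

$$a^\pm=s\big[(\tfrac12\pm\eta)\beta+(\tfrac12\mp\eta)\beta'\big].$$

These vectors have different directions. So for some $i$, the numbers $t^\pm=x_i^Ta^\pm$ satisfy $|\pi(t^+)-\pi(t^-)|>\rho$. Exchanging $\beta$ and $\beta'$ if necessary, assume $t^+>t^-$. Then

$$t^+-t^->4\rho,\qquad t^+>-C,\qquad t^-<C,$$

where $C=|\ln(\rho/(1-\rho))|$. It follows that

$$s\,x_i^T\beta=t^++\frac{1-2\eta}{4\eta}(t^+-t^-)>-C+\frac{\rho(1-2\eta)}{\eta}.$$

For small $\eta$ the right side is at least $1$. In the same way, $s\,x_i^T\beta'\le-1$. Since $s$ is arbitrarily small, the design condition follows. ■

**Example 4.1** In (1.1), let $x_i=(1,\xi_i)^T$, where every open interval contains infinitely many $\xi_i$. This holds almost surely for the normal design simulated by Hobza, Pardo and Vajda (2008). Let $\Theta=\{\beta_2>0\}$, and let $g(\beta)=-\beta_1/\beta_2$ be the median effective dose. For $\varepsilon<1/2$, put

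$$q(\varepsilon)=-\ln(1-2\varepsilon),\qquad B(\beta,\varepsilon)=q(\varepsilon)/\beta_2.$$

The contaminated success probability exceeds $1/2$ when $\xi_i>g+B$, and is below $1/2$ when $\xi_i<g-B$. If the intervals $[g-B,g+B]$ of two parameters are disjoint, the regressors between them give infinite separation. So (2.4) holds, and one estimator attains $B$ for all $\varepsilon<1/2$.

Conversely,

$$\sup_t\big[\pi(t+q)-\pi(t-q)\big]=2\pi(q)-1=\frac{\varepsilon}{1-\varepsilon}.$$

Thus two parameters with equal slopes, whose values of $g$ differ by $2B$, have separation $0$. The constant $q(\varepsilon)$ therefore cannot be lowered at any level. It is Huber's maximum bias of the median at the logistic law.

## 5 Finite samples

The estimators above come from a compactness argument, which supplies neither a rate nor an efficient algorithm. We do not know whether Theorem 2.1 has a finite-sample version, free of $n$, for general links. We prove a related bound for responses that mostly follow the sign of the linear predictor, which is the situation created by leverage points.

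Let $\mu_i(b)=\mathbf 1\{x_i^Tb>0\}$ be the median of the uncontaminated response, and let $\Theta$ be compact and convex. For a seminorm $\|\cdot\|$, put

$$H(a,a')=\#\{i\le n:\mu_i(a)\ne\mu_i(a')\},$$

$$\omega(r)=\sup\{\|a-a'\|:a,a'\in\Theta,\ H(a,a')\le r\}.$$

Since $\mu_i$ ignores the length of $b$, one would take $\Theta$ inside a normalizing hyperplane. Fix $0<\eta<1/2$, and let

$$c=\tfrac12\ln\frac{1-\eta}{\eta},\qquad\gamma=-\ln\big(2\sqrt{\eta(1-\eta)}\big).$$

Draw $\tilde\beta_n$ from the density on $\Theta$ proportional to

$$\exp\Big(-c\sum_{i=1}^n|Y_i-\mu_i(b)|\Big),$$

with respect to Lebesgue measure on the affine hull of $\Theta$. The exponent is the $L_1$-criterion without smoothing, that is, the criterion of Manski (1975). Its use as a quasi-posterior follows Chernozhukov and Hong (2003).

**Theorem 5.1** Let $\beta\in\Theta$, and let the $Y_i\in\{0,1\}$ be independent, with $\Pr(Y_i\ne\mu_i(\beta))\le\eta$ for all but $\nu$ indices $i\le n$. For every design, $0<\kappa<1$ and $\tau>0$, with probability at least $1-e^{-\tau}$,

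$$\|\tilde\beta_n-\beta\|\le\frac1{1-\kappa}\,\omega\Big(\frac{d\ln(1/\kappa)+(c+\gamma)\nu+\tau}{\gamma}\Big).\tag{5.1}$$

**Proof.** Put $\xi_i=1$ if $Y_i\ne\mu_i(\beta)$, and $\xi_i=-1$ otherwise. Let $S(b)=\{i\le n:\mu_i(b)\ne\mu_i(\beta)\}$. The unconditional density of $\tilde\beta_n$ is $p(b)=E[L(b)/Z]$, where

$$L(b)=\exp\Big(c\sum_{i\in S(b)}\xi_i\Big),\qquad Z=\int_\Theta L(b)\,db.$$

Let $b_\kappa=\beta+\kappa(b-\beta)$. Then $S(b_\kappa)\subseteq S(b)$, and $I=S(b)\setminus S(b_\kappa)$ has $H(b,b_\kappa)$ elements.

Condition on the $\xi_i$ with $i\notin I$. This fixes $L(b_\kappa)$. As functions of the remaining variables, $L(b)/L(b_\kappa)$ is increasing and $1/Z$ is decreasing. By the inequality of Harris (1960), an increasing and a decreasing function of independent variables have nonpositive covariance. Therefore

$$p(b)\le p(b_\kappa)\prod_{i\in I}Ee^{c\xi_i}.$$

Each factor is at most $\eta e^c+(1-\eta)e^{-c}=e^{-\gamma}$, except for at most $\nu$ factors, which are at most $e^c$. Hence

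$$p(b)\,e^{\gamma H(b,b_\kappa)}\le e^{(c+\gamma)\nu}p(b_\kappa).$$

The map $b\mapsto b_\kappa$ sends $\Theta$ into itself and has Jacobian at least $\kappa^d$. Integration gives

$$E\exp\big\{\gamma H\big(\tilde\beta_n,(\tilde\beta_n)_\kappa\big)\big\}\le\kappa^{-d}e^{(c+\gamma)\nu}.$$

Now use Markov's inequality and the identity $b-b_\kappa=(1-\kappa)(b-\beta)$. ■

**Remark 5.1** In (1.1) with $\varepsilon<\eta$, we may take for $\nu$ the number of $i\le n$ with $\varepsilon+(1-\varepsilon)\pi(-|x_i^T\beta|)>\eta$. Bounds based on the number of misclassified points, such as those of Massart and Nédélec (2006), have a term of order $d\ln(n/d)$ where (5.1) has $d$.

For $\nu=0$, fixed $\eta$ and $\tau\ge d$, the bound is sharp on every design, up to constants inside and outside $\omega$. To see this, flip each $\mu_i$ with probability exactly $\eta$. If $H(a,a')\le r$, the two resulting laws share mass at least $(2\eta)^r$. Under one of them, any estimator therefore errs by at least $\|a-a'\|/2$ with probability at least $(2\eta)^r/2$.
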